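# Ex-Ante and Ex-Post Fair Shelter Location with Many Shelters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask where ex-ante and ex-post Rawlsian planners place shelters when their number tends to infinity. The disaster zone is a random compact subset of a convex region in $\mathbb R^d$. It is assumed to have positive upper Lebesgue density at each of its points and to hit almost every location with positive probability. Without capacities, the ex-ante shelter density is proportional to $p^d$, where $p$ is the hit probability. The ex-post density is proportional to $h^{d/(d+1)}$, where $h$ is the flattest density of a point selected from the zone. This gives a Zador-type quantization formula for random sets. For a uniform population in the plane, we obtain the exact limits of both prices of fairness. If the epicenter is uniform, or if all zones have equal area, the limits satisfy $1+\mathrm{PoF}_{\rm ante}\ge(1+\mathrm{PoF}_{\rm post})^2$. The exponent is best possible, and for other zones the order of the two prices can be reversed. In the plane, the density laws are extended to equal capacities whose sum exceeds the population by a fixed factor.

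**Keywords:** Equity, shelter location, price of fairness, random sets, quantization, stochastic $k$-center

## 1 Introduction

A planner who locates shelters before a disaster can protect the worst-off individual in two ways. The *ex-ante* planner minimizes the largest expected evacuation distance. The *ex-post* planner minimizes the expected largest distance. [Gutjahr, 2021] develops time-consistent versions of both, the Recursive Ex-Ante (REA) and the Global Ex-Post (GEP) policy, and compares them on random earthquake instances. There the price of fairness (PoF), the relative increase of the average distance over its minimum, is higher for REA (16.7%) than for GEP (12.1%). This observation is left unexplained.

The present paper asks how the two planners distribute shelters over the map, and whether this determines whose fairness is more expensive. We answer the question in the limit of many shelters, for zones without thin parts that can hit almost every location. In the plane and without capacities, the shelter densities are as follows.

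| Planner | Shelter density proportional to |
|---|---|
| utilitarian (classical) | $p^{2/3}$ |
| ex-ante Rawlsian | $p^{2}$ |
| ex-post Rawlsian | $h^{2/3}$ |

Here $p(x)$ is the probability that $x$ is hit. To obtain $h$, charge each disaster to one point of its zone, in such a way that the charges are spread as evenly as possible. The function $h$ is not determined by $p$.

If the epicenter is uniform, then $h$ is constant. The ex-post planner then ignores the risk map, even if earthquakes are much larger in one part of the region than in another. The ex-ante planner reacts to risk more strongly than a utilitarian does. For a uniform population we show that this over-reaction costs at least twice as much as ignoring risk.

Section 2 reviews related work, and Section 3 introduces the model. Section 4 constructs $h$, and Section 5 derives the density laws. Section 6 treats the price of fairness and Section 7 capacities. Section 8 applies the results to an uncapacitated version of the instance generator of [Gutjahr, 2021]. Section 9 concludes.

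## 2 Related Literature

The price of fairness is due to [Bertsimas et al., 2011]. [Gutjahr, 2021] bounds it for the allocation stage and examines the location stage numerically. Our ex-post objective is known in computer science as stochastic $k$-center [Cormode and McGregor, 2008, Huang and Li, 2017], where the emphasis is on approximation algorithms. [Barak and Talgam-Cohen, 2026] separate the ex-ante and ex-post objectives for a single facility chosen by a randomized mechanism.

The asymptotics of the average distance are given by Zador's theorem [Zador, 1982, Bucklew and Wise, 1982, Graf and Luschgy, 2000]. Extensions to other distortions appear in [Gruber, 2004] and [Dereich and Vormoor, 2011], and we follow their method of passing to a limiting point density. For covering a *fixed* compact set, the general result is in [Anderson et al., 2022]. [Zemel, 1985] treats center and median problems on random points. To our knowledge, no high-resolution formula was known for the expected covering radius of a *random* set. Proposition 2 provides one. Its ex-ante counterpart, Proposition 3, is a routine weighted form of the covering theorem.

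Two further ingredients have known relatives. The density $h$ is a continuous version of the lexicographically optimal base of [Fujishige, 1980] and the egalitarian solution of [Dutta and Ray, 1989]. It is closely related to the derivative of a capacity in [Huber and Strassen, 1973]. The optimality of hexagonal patterns goes back to [Kershner, 1939] and [Fejes Tóth, 1972], and their stability is studied in [Gruber, 2001]. We prove the versions that we need.

## 3 Problem Formulation

Let $\Omega\subset\mathbb R^d$ be compact and convex with volume $|\Omega|=1$, and let the population be uniform on $\Omega$. Integrals without a domain are over $\Omega$, and $\|g\|_s=(\int g^s)^{1/s}$ for $s>0$.

The *disaster zone* is a nonempty random compact set $A\subseteq\Omega$, and $p(x)=P(x\in A)$. We assume throughout:

- **(A1)** Almost surely, $\limsup_{t\downarrow0}|A\cap B(x,t)|/|B(x,t)|>0$ for every $x\in A$.
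- **(A2)** $p>0$ almost everywhere on $\Omega$.

Finite unions of convex bodies satisfy (A1).

In the first stage, a *layout* $X\subset\Omega$ of at most $q$ shelters is chosen. In the second stage, the inhabitants of $A$ are allocated to shelters. Their cost is the distance travelled, and everybody else has cost zero.

Except in Section 7, capacities are unlimited. Nearest-shelter allocation is then best for every individual, so both policies select it under the utilitarian tie-break of [Gutjahr, 2021]. The REA, GEP and utilitarian objectives become
$$
\mathrm{ante}(X)=\sup_{x\in\Omega}p(x)\operatorname{dist}(x,X),\qquad
\mathrm{post}(X)=E\max_{x\in A}\operatorname{dist}(x,X),\qquad
\mathrm{util}(X)=\int p\operatorname{dist}(\cdot,X).
$$
Clearly $\mathrm{ante}\le\mathrm{post}$. The price of fairness of $X$ is $\mathrm{PoF}(X)=\mathrm{util}(X)/\min\mathrm{util}-1$, where the minimum is over layouts with at most $q$ shelters.

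**Definition 1.** A sequence of layouts $X_q$ is *asymptotically optimal* for an objective if the ratio of its value to the optimal value tends to 1. We write
$$
f_q=q^{1/d}\operatorname{dist}(\cdot,X_q),\qquad \mu_q=\frac1q\sum_{y\in X_q}\delta_y .
$$
The sequence has *shelter density* $\rho$ if $\mu_q\to\rho\,dx$ weakly.

We use two published results.

**(a) Covering** [Anderson et al., 2022, Theorem 4]. There is a constant $\theta=\theta_d>0$ with the following property. For each compact $K\subset\mathbb R^d$, the least radius with which $N$ balls cover $K$ is $(\theta|K|^{1/d}+o(1))N^{-1/d}$. This holds whether or not the centers must lie in $K$. By [Kershner, 1939], $\theta_2^{-2}=3\sqrt3/2$, the area of the regular hexagon of circumradius 1.

**(b) Average distance** [Graf and Luschgy, 2000, Theorems 6.2 and 8.15]. For $d=2$,
$$
q^{1/2}\min\mathrm{util}\to\gamma\|p\|_{2/3},\qquad\gamma=\theta_2m_H, \tag{1}
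$$
where $m_H=\frac13+\frac14\ln3$ is the mean distance from a point of that hexagon to its center.

## 4 The Flattest Selection

**Definition 2.** A *selection* is a random point $\xi$, possibly using additional randomization, with $\xi\in A$ almost surely. The set of laws of selections is denoted by $\mathcal S$. For $\nu\in\mathcal S$, let $g_\nu$ be the density of its absolutely continuous part.

The set $\mathcal S$ is convex and weakly compact. Indeed, the joint laws of $(A,\xi)$ are the probability measures with a prescribed first marginal on $\{(K,x):x\in K\}$, and this space is compact when the sets $K$ carry the Hausdorff metric. Selecting a maximizer shows that for continuous $r$,
$$
E\max_A r=\max_{\nu\in\mathcal S}\int r\,d\nu. \tag{2}
$$

**Lemma 1.** If a selection $\xi$ has a density and $u:\Omega\to[0,\infty]$ is Borel, then $\operatorname{ess\,inf}_A u\le u(\xi)\le\operatorname{ess\,sup}_A u$ almost surely.

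*Proof.* Fix a rational $t$. Almost every point of $\{u>t\}$ is a density point of this set. Hence, almost surely, $u(\xi)>t$ implies that $\xi$ is such a point. By (A1), we then have $|A\cap\{u>t\}|>0$. This proves the upper inequality, and the lower one is analogous. □

For $b\in(1,\infty]$, let $\mathcal R_b$ be the set of continuous real functions on $\Omega$ with $0<r\le b$. For $\lambda>0$ and $t\ge0$, put
$$
\psi_{\lambda,b}(t)=\inf\{st+\lambda s^{-d}: s\in\mathbb R,\ 0<s\le b\}.
$$
This function is continuous, concave and nondecreasing. For $b=\infty$, it is a positive multiple of $t^\alpha$, where from now on
$$
\alpha=d/(d+1).
$$

**Lemma 2.** For every $\nu\in\mathcal S$,
$$
\inf_{r\in\mathcal R_b}\Big(\int r\,d\nu+\lambda\int r^{-d}\Big)=\int\psi_{\lambda,b}(g_\nu).
$$

*Proof.* The inequality "$\ge$" holds pointwise. For the converse, let $s_k(x)$ minimize $sg_\nu(x)+\lambda s^{-d}$ over $I_k=[1/k,\min(b,k)]$. Redefine $s_k=1/k$ on a null set carrying the singular part of $\nu$. By Lusin's theorem, $s_k$ is a $(\nu+dx)$-a.e. limit of continuous $I_k$-valued functions. So the infimum is at most $\int(s_kg_\nu+\lambda s_k^{-d})+1/k$. This tends to the right-hand side by monotone convergence. □

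**Proposition 1.** There is a probability density $h$, unique up to null sets, such that some selection $\xi$ with density $h$ satisfies
$$
h(\xi)=\operatorname{ess\,inf}_A h\quad\text{almost surely}. \tag{3}
$$
It is positive almost everywhere. For every $\nu\in\mathcal S$ and every continuous, concave, nondecreasing $\psi$ on $[0,\infty)$,
$$
\int\psi(g_\nu)\le\int\psi(h). \tag{4}
$$

*Proof. Existence.* By Lemma 2, $J(\nu)=\int g_\nu^\alpha$ is an infimum of weakly continuous functions. It therefore attains its maximum on $\mathcal S$.

If a selection falls into a null set carrying the singular part of its law, we may replace it by a uniform point of $A$, since $|A|>0$ by (A1). The new selection has a density $g\ge g_\nu$, and $g\ne g_\nu$ if the singular part was nonzero. Thus a maximizer of $J$ has a density $h$. Let $\xi$ be a corresponding selection, and put $u=h^{\alpha-1}\in(0,\infty]$.

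Let $\xi'$ be any selection with a density $g$. As $\varepsilon\downarrow0$, the quotients $[(h+\varepsilon(g-h))^\alpha-h^\alpha]/\varepsilon$ increase. They are bounded below by $g^\alpha-h^\alpha$, and their integrals are nonpositive. Monotone convergence gives
$$
Eu(\xi')\le Eu(\xi)=\int h^\alpha<\infty .
$$
Take $\xi'$ uniform on $\{x\in A: u(x)\ge\min(k,\operatorname{ess\,sup}_Au)-1/k\}$ and let $k\to\infty$. We obtain $E\operatorname{ess\,sup}_Au\le Eu(\xi)$. By Lemma 1, $u(\xi)=\operatorname{ess\,sup}_Au$ almost surely, which is (3).

Since this essential supremum is almost surely finite, $\int_{\{h=0\}}p=E|A\cap\{h=0\}|=0$. By (A2), $h>0$ almost everywhere.

*Inequality (4) and uniqueness.* Let $h$ and $\xi$ be any pair satisfying (3). By the replacement above, it suffices to compare $h$ with the density $g$ of a selection $\xi'$. Lemma 1 gives $h(\xi')\ge\operatorname{ess\,inf}_Ah$. If the right derivative $\psi'$ is bounded, then
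$$
\int\psi(g)-\int\psi(h)\le\int\psi'(h)(g-h)=E\psi'(h(\xi'))-E\psi'(h(\xi))\le0,
$$
because $\psi'$ is nonincreasing. A general $\psi$ is an increasing limit of such functions. In particular, $h$ maximizes the strictly concave functional $\int g^\alpha$ over densities of selections, so it is unique. □

We call $h$ the *flattest selection density*.

**Corollary.** (i) If some selection is uniform on $\Omega$, then $h\equiv1$. (ii) If $|A|\ge a>0$ almost surely, then $h\le1/a$, and $h$ equals its essential supremum on a set of volume at least $a$.

*Proof.* A constant density satisfies (3), which gives (i). For (ii), let $t<\operatorname{ess\,sup}h$. With positive probability $h(\xi)>t$, and then $A\subseteq\{h>t\}$ up to a null set. Hence $|\{h>t\}|\ge a$ and $ta\le1$. Let $t$ increase to $\operatorname{ess\,sup}h$. □

**Example 1.** Let $B\subset\Omega$ be a convex body with $|B|<1$. Suppose $A=\Omega$ with probability $\varepsilon>0$, and $A=B$ otherwise. If $\varepsilon\le1-|B|$, every large disaster is charged to a point outside $B$. Then $h=(1-\varepsilon)/|B|$ on $B$ and $h=\varepsilon/(1-|B|)$ elsewhere. If $\varepsilon\ge1-|B|$, then $h\equiv1$, although $p$ equals $1$ on $B$ and $\varepsilon$ elsewhere. ⋈

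## 5 Limiting Shelter Densities

Two lemmas connect layouts with densities.

**Lemma 3.** Suppose $\mu_q\to\mu$ weakly along a sequence, and let $\rho$ be the density of the absolutely continuous part of $\mu$. Along this sequence, for every Borel set $D\subseteq\Omega$ of positive volume,
$$
\liminf_q\ \sup_Df_q\ \ge\ \theta\operatorname{ess\,sup}_D\rho^{-1/d}.
$$

*Proof.* Suppose $\sup_Df_q\le\theta t$ for infinitely many $q$. Let $K\subseteq D$ be compact with $|K|>0$, and let $K^\varepsilon$ be its closed $\varepsilon$-neighborhood. For large such $q$, the shelters in $K^\varepsilon$ cover $K$ with radius $\theta tq^{-1/d}$. By the covering theorem, there are at least $(1-o(1))qt^{-d}|K|$ of them. Thus $\mu(K^\varepsilon)\ge t^{-d}|K|$, and $\varepsilon\downarrow0$ gives $\mu(K)\ge t^{-d}|K|$. By inner regularity, $\rho\ge t^{-d}$ almost everywhere on $D$. □

**Lemma 4.** Let $r\in\mathcal R_\infty$ with $\int r^{-d}\le1$, and let $\varepsilon>0$. There are layouts with $f_q\le(1+\varepsilon)\theta r$ on $\Omega$ for all large $q$.

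*Proof.* Use a fine grid to divide $\Omega$ into convex bodies $K_i$ with $r_i:=\max_{K_i}r<(1+\varepsilon)\min_{K_i}r$. Cover $K_i$ optimally by $\lfloor q|K_i|r_i^{-d}\rfloor$ shelters. At most $q$ shelters are used, and $f_q\le(\theta+o(1))r_i$ on $K_i$. □

Lemma 4 requires a continuous function, whereas $h$ is merely measurable. Smoothing could increase $E\max_Ar$ substantially, so we use duality instead.

**Lemma 5.** Let $b\in(1,\infty]$, and let $s$ be a Borel real function with $0<s\le b$ and $\int s^{-d}\le1$. Then
$$
\inf\Big\{E\max_Ar:\ r\in\mathcal R_b,\ \int r^{-d}<1\Big\}\le\int hs .
$$

*Proof.* The program is convex, and any finite constant in $(1,b]$ is strictly feasible. Mixing with such a constant shows that the infimum is unchanged under the constraint $\int r^{-d}\le1$. By Lagrange duality under Slater's condition, it equals
$$
\sup_{\lambda\ge0}\ \inf_{r\in\mathcal R_b}\Big(E\max_Ar+\lambda\int r^{-d}-\lambda\Big).
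$$
For $\lambda=0$ the inner infimum is zero. For $\lambda>0$, insert (2). The resulting expression is convex in $r$, and it is affine and continuous in $\nu$ on the compact convex set $\mathcal S$. By the minimax theorem [Fan, 1953], $\inf_r$ and $\max_\nu$ may be interchanged. By Lemma 2 and (4), the inner infimum is therefore
$$
\max_{\nu\in\mathcal S}\int\psi_{\lambda,b}(g_\nu)-\lambda=\int\psi_{\lambda,b}(h)-\lambda\le\int(hs+\lambda s^{-d})-\lambda\le\int hs .\qquad□
$$

Define
$$
\rho_{\rm post}=\frac{h^\alpha}{\int h^\alpha},\qquad r_{\rm post}=\rho_{\rm post}^{-1/d}.
$$
Then $\int hr_{\rm post}=\|h\|_\alpha$. By (3), $r_{\rm post}(\xi)=\operatorname{ess\,sup}_Ar_{\rm post}$ almost surely.

**Proposition 2 (ex-post law).** Under (A1) and (A2),
$$
\lim_{q\to\infty}q^{1/d}\min\mathrm{post}=\theta\|h\|_{\alpha}=\theta\max_{\nu\in\mathcal S}\|g_\nu\|_{\alpha}.
$$
Every asymptotically optimal sequence has shelter density $\rho_{\rm post}$ and satisfies
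$$
\max_Af_q\to\theta r_{\rm post}(\xi)\quad\text{in }L^1(P). \tag{5}
$$

*Proof.* The second equality follows from (4). The upper bound on the limit follows from Lemma 5, with $b=\infty$ and $s=r_{\rm post}$, together with Lemma 4.

For the lower bound, take any layouts and any subsequence along which $\mu_q$ converges, with $\rho$ as in Lemma 3. By Lemmas 3 and 1, almost surely,
$$
\liminf_q\max_Af_q\ge\theta\operatorname{ess\,sup}_A\rho^{-1/d}\ge\theta\rho(\xi)^{-1/d}. \tag{6}
$$
Fatou's lemma gives
$$
\liminf_q q^{1/d}\mathrm{post}(X_q)\ge\theta\int h\rho^{-1/d}. \tag{7}
$$
We may assume that this integral is finite. By Hölder's inequality and $\int\rho\le1$,
$$
\int h^\alpha=\int(h\rho^{-1/d})^\alpha\rho^{1-\alpha}\le\Big(\int h\rho^{-1/d}\Big)^\alpha .
$$
This proves the lower bound. Equality forces $\rho=\rho_{\rm post}$, which has total mass one. Hence every weak limit point of an asymptotically optimal sequence is $\rho_{\rm post}\,dx$.

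Finally, put $W_q=\max_Af_q$ and $W=\theta r_{\rm post}(\xi)$. By (6) and dominated convergence, $E(W-W_q)^+\to0$. Since $EW_q\to EW$, statement (5) follows. □

Assumption (A1) cannot simply be omitted. If $A$ is a single uniform point in the plane, the limit is $\gamma$ by (1), and $\gamma<\theta_2$.

**Proposition 3 (ex-ante law).** We have $q^{1/d}\min\mathrm{ante}\to\theta\|p\|_d$. Every asymptotically optimal sequence has shelter density $\rho_{\rm ante}=p^d/\int p^d$.

*Proof.* Since $A$ is closed, $p$ is upper semicontinuous. Choose positive continuous functions $p_k\downarrow p$. Lemma 4 with $r=\|p_k\|_d/p_k$ gives the upper bound as $k\to\infty$.

Conversely, suppose that $q^{1/d}\mathrm{ante}(X_q)\le\theta v$ along a subsequence on which $\mu_q$ converges. Apply Lemma 3 to the sets $\{p\ge t\}$ for rational $t>0$. This gives
$$
\rho\ge(p/v)^d\quad\text{almost everywhere}, \tag{8}
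$$
so $v\ge\|p\|_d$. For an asymptotically optimal sequence, let $v\downarrow\|p\|_d$. Then $\rho\ge\rho_{\rm ante}$, and the total mass forces $\mu=\rho_{\rm ante}\,dx$. □

## 6 Price of Fairness of the Location

From now on $d=2$. A shelter density alone does not determine the average distance, since the local pattern also matters. We show that Rawlsian optimality forces the average distance of the hexagonal pattern.

**Lemma 6.** For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $N$ discs of radius $\sigma$, with set of centers $Y$, cover a square $Q$, and $N\sigma^2\le(1+\delta)\theta^2|Q|$, then
$$
\Big|\frac1{|Q|}\int_Q\operatorname{dist}(\cdot,Y)-m_H\sigma\Big|\le\varepsilon\sigma .
$$

*Proof.* Scale to $\sigma=1$. The Voronoi cells in $Q$ with nonempty interior are convex polygons $V_y\subseteq B(y,1)$. Let $V_y$ have $k_y$ sides. By Euler's formula, the average of the $k_y$ is at most six [Fejes Tóth, 1972].

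We have $|V_y|\le a(k_y)$, where $a(k)=\frac k2\sin\frac{2\pi}k$. This function is increasing and strictly concave for $k\ge3$, and $a(6)=\theta^{-2}$. Hence the deficits
$$
e_y=a(6)+a'(6)(k_y-6)-|V_y|
$$
are nonnegative, and they exceed an absolute constant $c>0$ when $k_y\ne6$. Their sum is at most $Na(6)-|Q|\le\delta|Q|$.

The cells with $e_y>\sqrt\delta$ thus have total area at most $\pi\sqrt\delta|Q|$. If $\sqrt\delta<c$, every other cell is a hexagon in $B(y,1)$ of area at least $a(6)-\sqrt\delta$. The regular inscribed hexagons are the only ones of area $a(6)$. By compactness, the mean distance to $y$ in these cells tends to $m_H$ uniformly as $\delta\to0$. □

**Lemma 7.** Let $(X_q)$ have shelter density $\rho>0$. Suppose that $\limsup_qf_q\le\theta\rho^{-1/2}$ almost everywhere and that the functions $pf_q$ are uniformly bounded. Then $\int pf_q\to\gamma\int p\rho^{-1/2}$.

*Proof.* Let $v$ be a weak* limit of $pf_q$ in $L^\infty$ along a subsequence. It suffices to show that $v=\gamma p\rho^{-1/2}$ almost everywhere. Let $x_0$ be an interior Lebesgue point of $p$, $\rho$ and $v$, with $\rho_0=\rho(x_0)>0$. The constants below may depend on $x_0$, but not on $\eta$, $Q$ or $q$.

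Fix $\eta\in(0,1/2)$. Choose a square $Q\subset\Omega$ centered at $x_0$ and so small that the following hold:

- $\int_Q\rho\le(1+\eta)\rho_0|Q|$;
- the means of $|p-p(x_0)|$ and $|v-v(x_0)|$ over $Q$ are at most $\eta$;
- the set $\{x\in Q:\rho^{-1/2}\ge(1+\eta)\rho_0^{-1/2}\}$ has area less than $\eta^3|Q|$.

Put $\sigma=(1+\eta)\theta(\rho_0q)^{-1/2}$. For large $q$, the set $U=\{x\in Q:\operatorname{dist}(x,X_q)>\sigma\}$ has area at most $\eta^3|Q|$, by the hypothesis on $f_q$. Moreover, the set $Y$ of shelters within distance $2\sigma$ of $Q$ has at most $(1+2\eta)\rho_0q|Q|$ elements.

Let $Z$ be a maximal $\sigma$-separated subset of $\{x\in Q:\operatorname{dist}(x,X_q)>(1+\eta)\sigma\}$. The discs of radius $\eta\sigma$ around its points are disjoint. For large $q$, at least a quarter of each disc lies in $U$. Therefore $\#Z\le2\eta|Q|/\sigma^2$.

Now $Y\cup Z$ covers $Q$ with radius $(1+\eta)\sigma$, and
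$$
\#(Y\cup Z)\,(1+\eta)^2\sigma^2\le(1+O(\eta))\theta^2|Q| .
$$
By Lemma 6, the mean of $\tilde f=q^{1/2}\operatorname{dist}(\cdot,Y\cup Z)$ over $Q$ differs from $\gamma\rho_0^{-1/2}$ by an error that tends to zero with $\eta$, uniformly for large $q$.

On $Q$, we have $\tilde f=f_q$ outside $U$ and outside the $\sigma$-discs around $Z$. These exceptional sets have area $O(\eta)|Q|$, and both $\tilde f$ and $pf_q$ are bounded. So the mean of $pf_q$ over $Q$ differs from $\gamma p(x_0)\rho_0^{-1/2}$ by an error of the same kind. Let $q\to\infty$ and then $\eta\to0$. □

**Proposition 4.** Let $d=2$. For every asymptotically optimal ex-ante, respectively ex-post, sequence, the price of fairness converges to $\Pi_{\rm ante}$, respectively $\Pi_{\rm post}$, where
$$
1+\Pi_{\rm ante}=\frac{\|p\|_2}{\|p\|_{2/3}},\qquad
1+\Pi_{\rm post}=\frac{\big(\int h^{2/3}\big)^{1/2}\int p\,h^{-1/3}}{\|p\|_{2/3}} .
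$$

*Proof.* In both cases $pf_q$ is uniformly bounded, since $\mathrm{ante}\le\mathrm{post}$.

In the ex-ante case, $f_q\le(\theta\|p\|_2+o(1))/p$ and $\rho_{\rm ante}^{-1/2}=\|p\|_2/p$. Lemma 7 gives $\int pf_q\to\gamma\|p\|_2$.

In the ex-post case, every subsequence has a further subsequence along which (5) holds almost surely. Along it, $\limsup f_q(\xi)\le\theta r_{\rm post}(\xi)$. Since $\xi$ has an almost everywhere positive density, $\limsup f_q\le\theta r_{\rm post}$ almost everywhere. Lemma 7 gives $\int pf_q\to\gamma\int pr_{\rm post}$.

Dividing by (1) proves both formulas. □

We can now compare the two prices. Put $1+\Pi_0=\|p\|_1/\|p\|_{2/3}$. By Lemma 7, $\Pi_0$ is the limiting price of a uniform hexagonal layout, which uses no information on risk.

**Proposition 5.** Let $d=2$.

(i) We always have $1+\Pi_{\rm ante}\ge(1+\Pi_0)^2$. The inequality is strict unless $p$ is almost everywhere constant.

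(ii) If $A$ has a uniform selection, then $\Pi_{\rm post}=\Pi_0$. If $|A|$ is almost surely constant, then $\Pi_{\rm post}\le\Pi_0$.

In both cases of (ii), therefore,
$$
1+\Pi_{\rm ante}\ge(1+\Pi_{\rm post})^2,\qquad\text{and hence}\qquad\Pi_{\rm ante}\ge2\,\Pi_{\rm post}. \tag{9}
$$

*Proof.* (i) Hölder's inequality with exponents $4$ and $4/3$ gives
$$
\int p\le\Big(\int p^2\Big)^{1/4}\Big(\int p^{2/3}\Big)^{3/4},
$$
that is, $\|p\|_1^2\le\|p\|_2\|p\|_{2/3}$. By (A2), equality holds only for constant $p$. Divide by $\|p\|_{2/3}^2$.

(ii) The first statement follows from $h\equiv1$. If $|A|$ is constant, it equals $\|p\|_1$, and
$$
\int pr_{\rm post}=E\int_Ar_{\rm post}\le\|p\|_1\,E\operatorname{ess\,sup}_Ar_{\rm post}=\|p\|_1\|h\|_{2/3}\le\|p\|_1 .
$$
The last step uses $\|h\|_{2/3}\le\|h\|_1=1$. □

**Example 2 (the exponent is best possible).** Divide the unit square into its left half and $k$ equal strips filling the right half. Let $A$ be the closed piece containing a uniform point. Almost everywhere, $p=1/2$ on the left and $p=1/(2k)$ on the right. As $k\to\infty$, we get $1+\Pi_{\rm ante}\to2$ and $1+\Pi_{\rm post}\to\sqrt2$. ⋈

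**Example 3 (the order can be reversed).** Divide the square into two strips of unequal area, and let each be the zone with probability $1/2$. Then $p=1/2$ almost everywhere, so $\Pi_{\rm ante}=0$. However, $h$ is not constant, and Jensen's inequality gives $\Pi_{\rm post}=\int\rho_{\rm post}^{-1/2}-1>0$. The two areas may be arbitrarily close. ⋈

When risk varies little, the gap is wider than (9) guarantees. Suppose that $h\equiv1$ and $p=\bar p(1+\varepsilon u)$, with $u$ bounded, $\int u=0$ and $\int u^2=1$. Taylor expansion gives $\Pi_{\rm post}=\varepsilon^2/6+O(\varepsilon^3)$ and $\Pi_{\rm ante}=2\varepsilon^2/3+O(\varepsilon^3)$, so the ratio tends to four.

## 7 Capacities

Let each shelter have capacity $C/q$, with $C>1$ fixed. Several shelters may share a site, and the population of a location may be split among shelters. The objectives now refer to the allocated distances, and sets of individuals of measure zero are ignored.

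REA and GEP allocate so as to minimize the largest distance in each scenario, with ties broken by total distance. The Global Ex-Ante (GEA) planner may commit to any allocation rule in advance, so its value can be lower than that of REA.

Let $v,\kappa>0$ be the unique constants for which
$$
\rho^C_{\rm ante}=\max\{1/C,\ (p/v)^2\},\qquad\rho^C_{\rm post}=\max\{1/C,\ \kappa h^{2/3}\}
$$
have integral one.

**Proposition 6.** Let $d=2$ and $C>1$. After multiplication by $q^{1/2}$, the optimal values of REA and GEA both converge to $\theta v$, and that of GEP converges to $\theta\int h(\rho^C_{\rm post})^{-1/2}$. Asymptotically optimal sequences have shelter density $\rho^C_{\rm ante}$ for REA and GEA, and $\rho^C_{\rm post}$ for GEP.

*Proof. Lower bounds.* Consider solutions whose objective is $O(q^{-1/2})$. Their expected total distance tends to zero. Pass to a subsequence along which $\mu_q\to\mu$ and the total distance tends to zero almost surely.

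Fix such a realization of $A$ and a compact $K\subseteq A$. All but $o(1)$ of the population of $K$ is sent to shelters in $K^\varepsilon$, so $|K|\le C\mu(K^\varepsilon)$. It follows that $\rho\ge1/C$ almost everywhere on $A$. By (A2), the same holds almost everywhere on $\Omega$.

Allocated distances are at least nearest distances, so (7) and (8) remain valid. Combining (8) with $\rho\ge1/C$ gives the ex-ante lower bound and identifies the density.

For GEP, $\rho^C_{\rm post}(x)$ is the unique minimizer of $h(x)t^{-1/2}+\frac12\kappa^{-3/2}t$ over $t\ge1/C$. Hence $\rho^C_{\rm post}$ uniquely minimizes $\int h\rho^{-1/2}$ subject to $\rho\ge1/C$ and $\int\rho\le1$. Now use (7).

*Upper bounds.* Let $r\in\mathcal R_{\sqrt C}$ with $\int r^{-2}<1$, and divide $\Omega$ as in Lemma 4. In $K_i$, use the hexagonal lattice with cell area $r_i^2/q\le C/q$. Add $O(q^{1/2})$ sites near the boundaries of the pieces, so that $f_q\le\theta r_i$ throughout $K_i$.

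All but $O(q^{1/2})$ Voronoi cells are then lattice hexagons. The others have area $O(1/q)$, so a bounded number of shelters at each of their sites can accommodate them. For large $q$, at most $q$ shelters are used. Nearest-shelter allocation is feasible in every scenario, and so REA and GEP select it.

For the ex-ante bound, take $r=\min(\sqrt C,v'/p_k)$ with $v'>v$ and $k$ large, where $p_k$ is as in Proposition 3. For the ex-post bound, take $r$ from Lemma 5 with $b=\sqrt C$ and $s=(\rho^C_{\rm post})^{-1/2}$. □

Thus capacities put a floor under both densities, and the same function $h$ serves for every $C$. We do not claim Propositions 4 and 5 in the capacitated case.

## 8 An Application to Randomly Generated Instances

The generator in Section 8 of [Gutjahr, 2021] draws $n$ population nodes and $m$ candidate sites uniformly from the unit square. Node sizes are uniform on a fixed positive interval. Each of $M$ scenarios is a disc with uniform center $c$ and radius $R$ uniform on $[0.1,0.7]$. The affected fraction of a node that is hit is uniform on $[0.5,1]$. All draws are independent.

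Here $A=A(c,R)=\Omega\cap B(c,R)$. The function $p$ is continuous, positive and not constant. The epicenter is a uniform selection, so $h\equiv1$.

Four statistics are reported there. Two are the prices of fairness. The third, GEP-by-REA, is the ex-ante value of the GEP solution divided by the ex-ante optimum. The fourth, REA-by-GEP, is defined conversely.

**Proposition 7.** Remove the capacities from this generator. Let $q\to\infty$ with $\min(n,m)/(q\log q)\to\infty$ and $M/\log n\to\infty$. Then, in probability,
$$
\mathrm{PoF(REA)}\to\frac{\|p\|_2}{\|p\|_{2/3}}-1,\qquad
\mathrm{PoF(GEP)}\to\frac{\|p\|_1}{\|p\|_{2/3}}-1,
$$
$$
\text{GEP-by-REA}\to\frac{\max p}{\|p\|_2},\qquad
\text{REA-by-GEP}\to\|p\|_2\,E\max_A\frac1p .
$$
In particular, $\mathrm{PoF(REA)}>2\,\mathrm{PoF(GEP)}$ with probability tending to one.

*Proof. The continuous problem.* The first two limits are given by Proposition 4.

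For an asymptotically optimal ex-post sequence, (5) yields
$$
(\min p)\,(\max_\Omega f_q-\theta)^+\le E(\max_Af_q-\theta)^+\to0 .
$$
Together with Lemma 3 on the sets $\{p>t\}$, this gives $\max pf_q\to\theta\max p$. The third limit follows.

For an asymptotically optimal ex-ante sequence, $f_q\le(\theta\|p\|_2+o(1))/p$. Together with Lemma 3 and Fatou's lemma, this gives $E\max_Af_q\to\theta\|p\|_2E\max_A(1/p)$. The fourth limit follows.

*Uniform approximation.* Fix $L$. The following estimates hold in probability, uniformly over all $q^{1/2}$-Lipschitz functions $f:\Omega\to[0,L]$.

(a) The nodes and the candidate sites are both $\eta$-nets of $\Omega$ with $\eta=o(q^{-1/2})$. This follows from a union bound over the cells of a grid.

(b) Let $\hat p_k$ be the affected fraction of node $x_k$, averaged over the scenarios. By Hoeffding's inequality, $\max_k|\hat p_k-\frac34p(x_k)|\to0$. With (a), this gives $\max_k\hat p_kf(x_k)=\frac34\max pf+o(1)$.

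(c) Divide $\Omega$ into squares of side about $\delta q^{-1/2}$. Since $n/q\to\infty$, Chebyshev's inequality shows that the population shares of these squares differ from their areas by $o(1)$ in total. On each square, $f$ varies by $O(\delta)$. Letting $\delta\to0$, the population average of $\hat p_kf(x_k)$ is $\frac34\int pf+o(1)$.

(d) Every zone is convex and contains a disc of a fixed radius. Each of its points is therefore within $O(\eta)$ of a node in the zone. So the maximum of $f$ over the affected nodes is $G(c,R)-o(1)$, where $G(c,R)=\max_{A(c,R)}f$.

(e) Divide the range of $(c,R)$ into finitely many boxes of diameter at most $\delta$. Parameters in the same box satisfy $A(c,R-2\delta)\subseteq A(c',R')\subseteq A(c,R+2\delta)$, and the box frequencies converge. Up to $o(1)$, the scenario average of $G$ thus lies between $EG(c,R-2\delta)$ and $EG(c,R+2\delta)$. Since $R$ is uniform, both differ from $EG(c,R)$ by $O(L\delta)$. Letting $\delta\to0$, the scenario average is $E\max_Af+o(1)$.

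*Transfer to the optima.* Moving shelters to the nearest candidate sites changes $f_q$ by $o(1)$. A grid layout shows that all optimal values are $O(q^{-1/2})$. As $p$ and the $\hat p_k$ are bounded away from zero, the discrete and the continuous Rawlsian optima satisfy $f_q\le L$ for a fixed $L$.

By (a)–(e), the discrete Rawlsian optima are asymptotically optimal for the continuous problems. Their three objective values also agree asymptotically with the continuous ones, apart from the factors $\frac34$, which cancel in all four statistics.

For the utilitarian optimum, adding a grid of $\varepsilon q$ shelters makes $f_q$ bounded without increasing the cost. Applying (c) and (1), and then letting $\varepsilon\to0$, shows that $q^{1/2}$ times the discrete optimum tends to $\frac34\gamma\|p\|_{2/3}$.

Passing to almost surely convergent subsequences transfers the four limits. The last assertion follows from the strict inequality in Proposition 5(i). □

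The experiments of [Gutjahr, 2021] use at most six shelters, five scenarios and finite capacities. They lie outside this regime. Their average prices have the order predicted here, but not the factor two. Proposition 7 identifies a mechanism that produces the observed order, and it does not predict those numerical values.

## 9 Conclusions

Under (A1) and (A2), and with many shelters, the two Rawlsian planners respond to different features of the hazard. The ex-ante planner uses only the hit probabilities. The ex-post planner uses the flattest selection of the zone, whose density has the form $h\equiv1$ for a uniform epicenter. For uncapacitated planar problems with a uniform population, both prices of fairness have explicit limits. The ex-ante price is at least twice the ex-post price for a uniform epicenter or for zones of equal area, but no ordering holds for all hazards.

Several questions remain open. (i) We have no rates of convergence. (ii) Thin zones, such as tornado tracks, violate (A1) and may favor other local patterns. (iii) The price of fairness under binding capacities is not determined here. (iv) Gini-based measures and the conditional $\beta$-mean should have density laws of their own.
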